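# Factor Models for Dynamic Transport Networks with an Undefined Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic transport network the flow from a node to itself is usually not recorded. Tensor factor analyses fill these entries with zeros. The standard corrections require incoherent loadings, whereas the hubs of a real network may consist of single nodes. We study what the missing diagonal costs without incoherence. For nondegenerate factors we list all pairs of export and import loading spaces that are not identified. Apart from a two-node case, one of the two spaces must be spanned by coordinate vectors. When there are at least two import hubs, an inequality with an absolute constant controls the export space through one number $\nu$, the off-diagonal mass of the import projection. We then obtain the minimax rate as a function of $\nu$ for fixed ranks, Gaussian white noise, and autocorrelated factors that are detectable off the diagonal. In this setting, with $n$ nodes and equal ranks, the worst-case rate equals the complete-data rate exactly when $\nu\gtrsim1/n$.

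## 1 Introduction

Trade between countries, traffic between airports and payments between banks are recorded as square arrays, one for each period and often one for each of several categories. Chen, Yang and Zhang (2022) call such data dynamic transport networks and describe them by a tensor factor model. In their interpretation, goods travel from a country to a few latent export hubs, then to a few latent import hubs, and on to their destination. Two loading spaces record how the countries use the hubs.

These arrays have no diagonal, because a country does not export to itself. Chen, Yang and Zhang put zeros there, as do Chen and Chen (2019). The diagonal is a small fraction of the array, so this looks harmless. Their fitted loadings suggest otherwise. Three of the four export hubs consist almost entirely of one country, and the United States also has an import hub to itself. Part of the factor therefore lives in cells that are never observed. This leads to our question. *When hubs may be single nodes, do the off-diagonal flows determine the loading spaces, and how much accuracy is lost?*

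For a single matrix, a missing diagonal is the classical problem of factor analysis. It limits the admissible rank (Ledermann, 1937; Anderson and Rubin, 1956), and one single-node hub destroys identification. Recovery guarantees accordingly bound every leverage score, by $1/2$ in Saunderson et al. (2012) and by a small constant in Zhang, Cai and Wu (2022). Off-diagonal least squares for asymmetric tables goes back to Takane (1985).

For tensor time series, Han, Chen, Yang and Zhang (2024) obtain optimal rates with complete data. Cen and Lam (2024) allow missing values, provided that any two positions in a fiber are observed together for a positive fraction of the time. This excludes an undefined diagonal. The work closest to our identification problem concerns tensors with entire fibers missing (Sørensen, Hendrikx and De Lathauwer, 2025; Sofi and De Lathauwer, 2025). It gives algebraic sufficient conditions by intersecting subspaces obtained from separate slices. We use that idea in our proofs, but it does not cover all identified cases.

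We give three results.

1. For nondegenerate factors, we give a necessary and sufficient condition for identification. It covers every pair of loading spaces and all ranks below the number of nodes.
2. With at least two import hubs, we prove a stability inequality whose constant depends on neither the dimension, the ranks nor the loadings.
3. With at least two import hubs, fixed ranks, and the noise and signal conditions of Section 5, we construct an estimator and prove a matching minimax lower bound.

In the last two results, a bound on every leverage score is replaced by a much weaker requirement: some leverage must lie outside the few largest importers.

Section 2 introduces notation and shows that zero filling is inconsistent. Section 3 states the model, Section 4 the estimator, and Section 5 the theory. Section 6 returns to the trade network. Proofs are in Appendix A.

## 2 Preliminary: leverage scores and zero filling

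We write $\|\cdot\|_{\rm S}$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $e_j$ for the coordinate vectors. Distances between matrices are Frobenius distances.

Let $\mathcal U,\mathcal V\subset\mathbb R^n$ have dimensions $r_1,r_2\in\{1,\dots,n-1\}$, orthonormal basis matrices $U,V$, and projections $P,Q$. Let $\mathcal U\otimes\mathcal V$ be the space of matrices $UFV^\top$, and let $\mathrm{Diag}$ be the space of diagonal matrices. The leverage scores are $p_j=P_{jj}$ and $q_j=Q_{jj}$.

Define the *leakage* of $\mathcal V$ by
$$
\nu=\sum_jq_j(1-q_j)=\|Q-\operatorname{diag}Q\|_{\rm F}^2. \tag{1}
$$
It is close to $r_2$ for incoherent loadings. It vanishes exactly when $\mathcal V$ is a *coordinate subspace*, that is, when it is spanned by some of the $e_j$.

Since $0\le q_j\le1$ and $\sum_jq_j=r_2$,
$$
\min_{|G|\le r_2}\sum_{j\notin G}q_j\ \le\ \nu\ \le\ 2\min_{|G|\le r_2}\sum_{j\notin G}q_j. \tag{2}
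$$
For the left side, $\sum_jq_j^2$ is at most the sum of the $r_2$ largest scores. For the right side, use $\nu\le\sum_{j\notin G}q_j+\sum_{j\in G}(1-q_j)$. Thus $\nu$ is, within a factor of two, the leverage outside the $r_2$ largest importers.

Put $\gamma=\min_j(1-p_jq_j)$. The map from $F$ to the diagonal of $UFV^\top$ has Gram matrix $(P_{ij}Q_{ij})$. By Cauchy–Schwarz, its $i$-th absolute row sum is at most $\sqrt{p_iq_i}\le1-\gamma/2$. Hence
$$
\|M-\operatorname{diag}M\|_{\rm F}^2\ge(\gamma/2)\|M\|_{\rm F}^2,\qquad M\in\mathcal U\otimes\mathcal V. \tag{3}
$$

To see the effect of zero filling, let $X_t=UF_tV^\top+E_t$ with white noise $E_t$. Suppose the entries of $F_t$ are independent copies of a centered stationary AR(1) series with nonzero coefficient. The lag-one TIPUP of Chen, Yang and Zhang takes the leading singular vectors of the average of $X_{t-1}X_t^\top$. With zeros on the diagonal, the expectation of this average is a multiple of the nonnegative-definite matrix
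$$
W_0=r_2P-D_qP-PD_q+D_pD_q,
$$
where $D_p=\operatorname{diag}P$ and $D_q=\operatorname{diag}Q$. We have $(I-P)W_0P=-(I-P)D_q(I-D_p)P$. So, for fixed loadings, the method is inconsistent unless $\mathcal U$ is invariant under $D_q(I-D_p)$. Invariance fails, for example, if one export hub is $(e_1+e_2)/\sqrt2$, the others avoid nodes 1 and 2, and $q_1\ne q_2$.

## 3 A Tensor Factor Model without the Diagonal

We consider the model of Chen, Yang and Zhang in its orthonormal form,
$$
\mathcal X_t=\lambda\,\mathcal F_t\times_1U\times_2V\times_3U_3+\mathcal E_t\in\mathbb R^{n\times n\times d_3},\qquad t=1,\dots,T. \tag{4}
$$
The modes are exporter, importer and category, and $\mathcal F_t$ has size $r_1\times r_2\times r_3$. The entries $(j,j,c)$ are never observed. Put $d=n^2d_3$ and $r=r_1r_2r_3$. Matrix series correspond to $d_3=r_3=1$, and any further modes can be merged into the third.

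Call the factor *nondegenerate* if the $r_1\times r_2$ slices of $\mathcal F_1,\dots,\mathcal F_T$ span $\mathbb R^{r_1\times r_2}$. The slices of the signal then span $\mathcal U\otimes\mathcal V$. Another pair $(\mathcal U',\mathcal V')$ of the same dimensions reproduces the observed signal, with some factor series, exactly when
$$
\mathcal U\otimes\mathcal V\subset\mathcal U'\otimes\mathcal V'+\mathrm{Diag}. \tag{5}
$$
We say that $(\mathcal U,\mathcal V)$ is *identified* if (5) forces $\mathcal U'=\mathcal U$ and $\mathcal V'=\mathcal V$.

We measure the failure of (5) by
$$
D^2=\sum_{a=1}^{r_1}\sum_{b=1}^{r_2}\operatorname{dist}^2\!\big(Ue_ae_b^\top V^\top,\ \mathcal U'\otimes\mathcal V'+\mathrm{Diag}\big). \tag{6}
$$
Let $P',Q'$ be the projections onto $\mathcal U',\mathcal V'$. If the diagonal were observed, the term $\mathrm{Diag}$ would be absent and we would have $D^2\ge r_2\|P-P'\|_{\rm S}^2$. Theorem 2 shows what remains of this inequality.

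## 4 Estimation procedure

We describe the estimator of $P$. Transposing the data gives the estimator of $Q$. Missing entries are stored as zeros.

**(i) Lagged averages.** This step uses past observations as instruments, so that the noise covariance causes no bias. Discard a few observations to make $T$ a multiple of 8. Split time into four consecutive blocks $I_0,\dots,I_3$ of equal length, and let $J_k$ be the even times in $I_k$. Write $x_t=\operatorname{vec}(\mathcal X_t)$.

As in Lam, Yao and Bathia (2011), let $W$ hold the leading $r$ left singular vectors of the average of $x_tx_{t-1}^\top$ within $I_0$. View the first column of $W$ as a tensor, and let $\hat u$ be the leading left singular vector of its mode-3 unfolding. Put $X_t=\mathcal X_t\times_3\hat u^\top\in\mathbb R^{n\times n}$.

Let $z_t=N^{-1/2}W^\top x_{t-1}$, where $N$ is the average of $W^\top x_{t-1}x_{t-1}^\top W$ over $t\in J_1\cup J_2\cup J_3$. Define
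$$
Y_l^{(k)}=\frac1{|J_k|}\sum_{t\in J_k}z_{t,l}X_t,\qquad l=1,\dots,r,\quad k=1,2,3. \tag{7}
$$

**(ii) Net flows.** The skew-symmetric part of a flow table, a familiar descriptive tool (Gower, 1977), does not involve the diagonal. We use it to find a small space that nearly contains $\mathcal U$.

Put $m=r_1+r_2$. Let $\Pi$ project onto the leading $m$ left singular vectors of the $n\times nr$ matrix
$$
\big(Y_l^{(1)}-Y_l^{(1)\top},\ l=1,\dots,r\big).
$$
The *core* $H$ consists of the $2m$ nodes with the largest $\Pi_{jj}$, so that $\Pi_{jj}\le1/2$ for $j\notin H$. If $n\le2m$, take $\Pi=I$ and let $H$ contain all nodes. Let $\Pi_H$ be the coordinate projection onto $H$, and let $\Pi_+$ project onto the sum of the ranges of $\Pi$ and $\Pi_H$.

**(iii) Least squares.** Outside the core, we fill the gap in each column by regression on the range of $\Pi$. For column $j$ this is the map
$$
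\Lambda_j=I-\frac{e_je_j^\top(I-\Pi)}{1-\Pi_{jj}}.
$$
It ignores the missing entry, since $\Lambda_je_j=0$. For $k=2,3$, let $L^{(k)}$ have the columns $\Pi_+\Lambda_jY_l^{(k)}e_j$, for $j\notin H$ and $l\le r$. Minimize
$$
\sum_{l=1}^r\operatorname{dist}^2\!\big(\Pi_+Y_l^{(2)}\Pi_H,\ \mathcal U'\otimes\mathcal V'+\mathrm{Diag}\big)-\operatorname{tr}\big(P'L^{(2)}L^{(3)\top}\big) \tag{8}
$$
over $\mathcal U'\subset\operatorname{range}\Pi_+$ and $\mathcal V'\subset\operatorname{range}\Pi_H$ of dimensions $r_1$ and $r_2$. Let $(\widehat{\mathcal U},\widehat{\mathcal V})$ be any pair within $\sigma^2/T$ of the infimum, where $\sigma$ is the noise level in Condition A below. The estimator $\widehat P$ is the projection onto $\widehat{\mathcal U}$.

**Remark:** Problem (8) is nonconvex, but its number of variables depends only on the ranks. Every operation that grows with $n$, $d_3$ or $T$ is a matrix product or an SVD. The procedure does not use $\nu$, $\gamma$ or $\lambda$.

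## 5 Theoretical Results

**Identification and stability:** The first two theorems are deterministic and allow any dimension.

**Theorem 1.** *Let $1\le r_1,r_2\le n-1$ and let the factor be nondegenerate. The pair $(\mathcal U,\mathcal V)$ fails to be identified if and only if one of the following holds:*

*(a) $\mathcal V$ is a coordinate subspace and $\dim(\mathcal U+\mathcal V)\le r_1+1$;*

*(b) $\mathcal U$ is a coordinate subspace and $\dim(\mathcal U+\mathcal V)\le r_2+1$;*

*(c) $r_1=r_2=1$, and the two loading vectors have the same support, consisting of two nodes.*

*When the pair is identified, the signal in the missing cells of node $j$ is determined if and only if $p_jq_j<1$.*

Thus, when both ranks are at least two, it suffices that each space has one leverage score strictly between 0 and 1. Any number of other hubs may be single nodes, and the ranks may be as large as $n-1$.

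Define
$$
\nu_*=\nu+(r_2-r_1-1)_+ .
$$

**Theorem 2.** *Let $r_2\ge2$. For all pairs $(\mathcal U,\mathcal V)$ and $(\mathcal U',\mathcal V')$ of dimensions $(r_1,r_2)$,*
$$
\nu_*\,\|P-P'\|_{\rm S}^2\le300\,D^2 .
$$

Up to an absolute constant, losing the diagonal replaces $r_2$ by $\nu_*$ in the complete-data inequality. The two pairs need not be close, and nothing is assumed about $\mathcal U$. Case (c) of Theorem 1 shows that $r_2\ge2$ cannot be dropped.

**Convergence rate:** Let $T\to\infty$. The quantities $n,d_3,\lambda,\sigma$ and the loadings may change with $T$. Put
$$
\epsilon=\frac{\sigma}{\lambda\sqrt T},\qquad R(x)=\epsilon\sqrt n+\frac{\epsilon}{\sqrt x}+\frac{\epsilon^2\sqrt n}{x}.
$$

**Condition A:** *Given the factor process, the $\mathcal E_t$ are independent centered Gaussian tensors whose covariance matrices are at most $\sigma^2I$.*

**Condition B:** *The ranks are fixed and $f_t=\operatorname{vec}(\mathcal F_t)=\Psi g_t$, where $\|\Psi\|_{\rm S},\|\Psi^{-1}\|_{\rm S}\le\kappa$ for a fixed $\kappa\ge2$. The process $g_t$ has a fixed law, is strictly stationary and strongly mixing, and has finite second moments. The matrix $\mathbb E\,g_tg_{t-1}^\top$ is nonsingular.*

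**Condition C:** *$\sigma^2=O(\lambda^2\gamma)$ and $d\epsilon^2=o(\gamma)$.*

Condition A is that of Chen, Yang and Zhang. Condition B is stronger than their mode-wise rank condition, because it concerns the vectorized factor.

By (3), Condition C makes every factor detectable in the observed entries. For strong factors, $\lambda^2\asymp\sigma^2d$, it reads $\gamma\gtrsim1/d$ and $\gamma\gg1/T$. It allows a node to have leverage one in either space, but not in both. It is used only for step (i) and to ensure $\epsilon\sqrt n\to0$.

**Theorem 3.** *Suppose Conditions A, B and C hold, $r_2\ge2$ and $\nu_*>0$. Then*
$$
\|\widehat P-P\|_{\rm S}=O_P\big(R(\nu_*)\big).
$$

For the lower bound, fix a process $g_t$ as in Condition B and any $U_3$. Let the noise have independent $N(0,\sigma^2)$ entries. Let $\Theta(\nu_0)$ be the set of $(U,V,\Psi)$ with $\nu\ge\nu_0$, $\gamma\ge1/(r_1+4)$ and $\Psi$ as in Condition B.

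**Theorem 4.** *Let $r_2\ge2$ and $n,T\to\infty$, and let $\nu_0\in(0,1/16]$ be allowed to vary. There is a constant $c>0$ such that*
$$
\liminf\ \inf_{\widetilde P}\ \sup_{\Theta(\nu_0)}\mathbb P\Big\{\|\widetilde P-P\|_{\rm S}\ge c\min\big[1,R\big(\nu_0+(r_2-r_1-1)_+\big)\big]\Big\}\ge\frac14,
$$
*where the infimum is over all estimators based on the off-diagonal entries.*

Theorems 3 and 4 together give the following.

**Corollary 1.** *In the setting of Theorem 4, suppose $\sigma=O(\lambda)$ and $d\epsilon^2\to0$. If $r_2\ge r_1+2$, the minimax rate over $\Theta(\nu_0)$ is $\epsilon\sqrt n$ for every $\nu_0$. If $2\le r_2\le r_1+1$, it is as follows.*

| Leakage | Minimax rate |
|---|---|
| $1/n\lesssim\nu_0$ | $\epsilon\sqrt n$ |
| $n\epsilon^2\lesssim\nu_0\lesssim1/n$ | $\epsilon/\sqrt{\nu_0}$ |
| $\sqrt n\,\epsilon^2\lesssim\nu_0\lesssim n\epsilon^2$ | $\epsilon^2\sqrt n/\nu_0$ |
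| $\nu_0\lesssim\sqrt n\,\epsilon^2$ | $1$ |

The first line is the complete-data rate (Han et al., 2024). An ordinary node of an incoherent network has leverage of order $1/n$. By (2), the diagonal therefore costs nothing in rate once the nodes outside the $r_2$ largest importers carry, in total, the leverage of one ordinary node. The two middle lines have the form of the singular subspace rates of Cai and Zhang (2018), with the leakage playing the role of squared signal strength.

**Remark:** The rates do not cover $r_2=1$, diverging ranks, or values of $\gamma$ below the threshold in Condition C. Theorem 1 covers all these cases, and Theorem 2 covers the last two.

## 6 Application to the import-export network

We use only the rounded loadings printed by Chen, Yang and Zhang, for which $n=22$ and $r_1=r_2=4$. We do not reanalyze the data.

The leverage of a node is at least its squared coordinate in any unit vector of the loading space. The printed hubs therefore give export leverages above $0.96$ for Canada, Mexico and the United States. The United States has both leverages above $0.99$. Guarantees based on incoherence do not apply to these loadings.

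On the other hand, each of the two European hubs has more than 17% of its squared norm outside its four largest coordinates. By (2), both spaces have leakage above $0.17$. With a nondegenerate factor, a network having these loadings is identified by Theorem 1, and Theorem 2 applies in both modes.

These loadings also have $\gamma<0.01$, because of the United States. Its domestic flow is close to being unidentified, and Condition C would require a high signal-to-noise ratio. The published tables do not allow us to check that condition.

## Appendix A: Proof of the theorems

We begin with Theorem 2, which is used for Theorems 1 and 3.

### Proof of Theorem 2

Let $u_j^\top,v_j^\top$ be the rows of $U,V$, and put
$$
\Delta_1=(I-P')U,\quad\Delta_2=(I-Q')V,\quad\alpha_j=(I-P')e_j,\quad\beta_j=(I-Q')e_j.
$$
Let $s=\|\Delta_1\|_{\rm S}=\|P-P'\|_{\rm S}$. We may assume $s>0$. Choose leading unit singular vectors $x_*$ and $w$ with $\Delta_1x_*=sw$.

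By (6) we can write
$$
Ue_ae_b^\top V^\top=M_{ab}+\operatorname{diag}\big((Z_1)_{ab},\dots,(Z_n)_{ab}\big)+R_{ab},
$$
where $M_{ab}\in\mathcal U'\otimes\mathcal V'$, $Z_j\in\mathbb R^{r_1\times r_2}$ and $\sum_{a,b}\|R_{ab}\|_{\rm F}^2=D^2$. Put $c_j^2=\sum_{a,b}\|R_{ab}e_j\|^2$ and $\rho_j^2=\sum_{a,b}\|R_{ab}^\top e_j\|^2$, so that $\sum_jc_j^2=\sum_j\rho_j^2=D^2$.

Apply $I-P'$ to column $j$ of this identity, and $I-Q'$ to row $j$. Both operations remove $M_{ab}$. For every unit $x\in\mathbb R^{r_1}$ we obtain
$$
\|\Delta_1x\,v_j^\top-\alpha_jx^\top Z_j\|_{\rm F}\le c_j, \tag{9}
$$
$$
\|(u_j^\top x)\Delta_2-\beta_jx^\top Z_j\|_{\rm F}\le\rho_j. \tag{10}
$$

*Step 1: the error in $\mathcal V$ controls the error in $\mathcal U$.* By (9), $s\sqrt{q_j}\le\|Z_j^\top x_*\|+c_j$. Multiply by $\|\beta_j\|\le1$ and use (10):
$$
s\sqrt{q_j}\,\|\beta_j\|\le|u_j^\top x_*|\,\|\Delta_2\|_{\rm F}+\rho_j+c_j.
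$$
With $q_j'=Q'_{jj}$,
$$
\sum_jq_j\|\beta_j\|^2=r_2-\sum_jq_jq_j'\ge r_2-\tfrac12\Big(\sum_jq_j^2+r_2\Big)=\nu/2.
$$
Taking $\ell_2$ norms over $j$ gives
$$
s\sqrt{\nu/2}\le\|\Delta_2\|_{\rm F}+2D. \tag{11}
$$
This step does not use $r_2\ge2$.

*Step 2: columns with a small residual.* Let $\eta=1/10$ and $\eta_1=\eta/\sqrt{1-\eta^2}<0.101$. Put $G=\{j:c_j<\eta s\sqrt{q_j}\}$. Then
$$
s^2\sum_{j\notin G}q_j\le100D^2. \tag{12}
$$
For $j\in G$, multiply the matrix in (9) on the right by $v_j/q_j$. This gives
$$
\operatorname{dist}(\Delta_1x,\operatorname{span}\alpha_j)<\eta s\qquad\text{for all unit }x. \tag{13}
$$
Taking $x=x_*$ shows that $\alpha_j\neq0$, and that the sine of its angle with $w$ is below $\eta$. In particular, $|w_j|=|w^\top\alpha_j|\ge\sqrt{1-\eta^2}\,\|\alpha_j\|$.

Let $\mathcal L=\mathcal U'+\operatorname{span}w$, which has dimension $r_1+1$. For $j\in G$,
$$
\operatorname{dist}(e_j,\mathcal L)\le\eta\|\alpha_j\|\le\eta_1|w_j|.
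$$
By Cauchy–Schwarz,
$$
\operatorname{dist}(y,\mathcal L)\le\eta_1\|y\|\qquad\text{for all }y\text{ supported on }G. \tag{14}
$$
So no nonzero vector supported on $G$ is orthogonal to $\mathcal L$, and $|G|\le r_1+1$. Then (12) gives
$$
(r_2-r_1-1)_+\,s^2\le100D^2.
$$
It remains to prove $\nu s^2\le200D^2$. If $|G|\le r_2$, this follows from (2) and (12).

*Step 3: if $|G|>r_2$, the error in $\mathcal V$ is small.* Now $G$ contains a set $J$ of three nodes. For a unit vector $x\perp x_*$ we have $\Delta_1x\perp w$. Hence, for $j\in G$, the distance from $\Delta_1x$ to $\operatorname{span}\alpha_j$ is at least $\sqrt{1-\eta^2}\,\|\Delta_1x\|$. By (13),
$$
\operatorname{dist}(Ux,\mathcal L)\le\|\Delta_1x\|\le\eta_1s\le\eta_1. \tag{15}
$$

The pairs $(y,x)$ with $y$ supported on $J$ and $x\perp x_*$ form a space of dimension $r_1+2$. Some nonzero pair therefore has $y-Ux\perp\mathcal L$. By (14) and (15),
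$$
\|y-Ux\|\le\eta_1(\|y\|+\|x\|).
$$
This forces $x\ne0$, so we normalize $\|x\|=1$. Then $\|y-Ux\|\le2\eta_1/(1-\eta_1)<1/2$. Thus $Ux$ has squared norm at least $3/4$ on $J$, and $|u_j^\top x|\ge1/2$ for some $j\in J$.

At this node, (9) and (15) give
$$
\|\alpha_j\|\,\|Z_j^\top x\|\le(\eta_1+\eta)s\sqrt{q_j},\qquad
\|\alpha_j\|\,\|Z_j^\top x_*\|\ge(1-\eta)s\sqrt{q_j}.
$$
Hence $\|Z_j^\top x\|\le\|Z_j^\top x_*\|/4$. Apply (10) first with $x$ and then with $x_*$:
$$
\tfrac12\|\Delta_2\|_{\rm F}\le\tfrac14\|\beta_j\|\,\|Z_j^\top x_*\|+D\le\tfrac14\big(\|\Delta_2\|_{\rm F}+D\big)+D.
$$
So $\|\Delta_2\|_{\rm F}\le5D$, and (11) gives $\nu s^2\le98D^2$. $\square$

### Proof of Theorem 1

Suppose (a) holds, with $\mathcal V$ spanned by $e_j$, $j\in S$. Choose a space of dimension $r_1+1$ containing $\mathcal U+\mathcal V$. Within it choose a hyperplane $\mathcal U'\ne\mathcal U$ that contains none of these $e_j$. A matrix in $\mathcal U\otimes\mathcal V$ has nonzero columns only in $S$. Its column $j$ can be moved into $\mathcal U'$ by adding a multiple of $e_j$. Thus (5) holds with $\mathcal V'=\mathcal V$. Case (b) is symmetric.

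In case (c), double the coordinate of the first of the two nodes in both loading vectors. This changes both spaces and doubles both off-diagonal entries, so (5) holds.

Conversely, suppose (5) holds for a different pair. By symmetry, assume $\mathcal U'\ne\mathcal U$. Since $D=0$, (9) gives $\mathcal U\subset\mathcal U'+\operatorname{span}e_j$ whenever $q_j>0$. So $\mathcal U+\mathcal U'$ has dimension $r_1+1$ and contains every such $e_j$. In particular it contains $\mathcal V$. If $\mathcal V$ is a coordinate subspace, (a) holds.

Otherwise $\nu>0$. Theorem 2 then forces $r_2=1$, and (11) forces $\mathcal V'\ne\mathcal V$. Repeat the argument with the modes exchanged. Either (b) holds, or $r_1=1$ and $\mathcal U$ is not a coordinate subspace.

In the latter case both loading vectors have at least two nonzero coordinates. The plane $\mathcal U+\mathcal U'$ contains $e_j$ for every $j$ in the support of $\mathcal V$. That support therefore has exactly two nodes and equals the support of $\mathcal U$. This is (c).

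Finally, a diagonal matrix lies in $\mathcal U\otimes\mathcal V$ exactly when its nonzero entries occur at nodes with $e_j\in\mathcal U\cap\mathcal V$. These are the nodes with $p_jq_j=1$. $\square$

### A lemma on the lagged averages

Below, $c$ and $C$ are positive constants that depend only on the fixed quantities in Conditions B and C. Let $\mathcal H$ be generated by the factor process, the data in $I_0$, and the data at odd times.

**Lemma 1.** *Under Conditions A, B and C, the following holds on $\mathcal H$-measurable events of probability tending to one. Off the diagonal,*
$$
Y_l^{(k)}/\lambda=UG_l^{(k)}V^\top+E_l^{(k)}.
$$
*Given $\mathcal H$, the three arrays $E^{(k)}$ are independent and centered Gaussian, with covariances at most $C\epsilon^2I$. The matrices $G_l^{(k)}$ are $\mathcal H$-measurable, and for all $k,k'$ and $A\in\mathbb R^{r_1\times r_2}$,*
$$
c\|A\|_{\rm F}^2\le\sum_l\langle G_l^{(k)},A\rangle\langle G_l^{(k')},A\rangle\le C\|A\|_{\rm F}^2. \tag{16}
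$$

**Proof.** Write $x_t=\lambda Bf_t+\zeta_t$, where $\zeta_t$ is the zero-filled noise. By (3), the singular values of $B$ are at least $\sqrt{\gamma/2}$.

Let $\widehat\Phi,\Xi_1,\Xi_2,\Xi_3$ be the averages within $I_0$ of $f_tf_{t-1}^\top$, $f_t\zeta_{t-1}^\top$, $\zeta_tf_{t-1}^\top$ and $\zeta_t\zeta_{t-1}^\top$. By the ergodic theorem, $\widehat\Phi=\Phi+o_P(1)$, where $\Phi=\mathbb Ef_tf_{t-1}^\top$ and its inverse are bounded. The average of $x_tx_{t-1}^\top$ equals
$$
(\lambda B+\Xi_2\widehat\Phi^{-1})\,\widehat\Phi\,(\lambda B^\top+\widehat\Phi^{-1}\Xi_1)+\big(\Xi_3-\Xi_2\widehat\Phi^{-1}\Xi_1\big). \tag{17}
$$
A second-moment calculation gives
$$
\|\Xi_1\|_{\rm F}+\|\Xi_2\|_{\rm F}=O_P(\sigma\sqrt{d/T})=o_P(\lambda\sqrt\gamma).
$$

Lemma 1(i) in the arXiv version of Chen, Yang and Zhang (2022) states that $\mathbb E\|G_1G_2^\top\|_{\rm S}\le\sigma^2(d+2\sqrt{dh})$ for independent centered Gaussian $d\times h$ matrices with covariances at most $\sigma^2I$. Applied separately to even and odd $t$, it gives
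$$
\|\Xi_3\|_{\rm S}=O_P\big(\sigma^2\sqrt{d/T}+\sigma^2d/T\big)=o_P(\lambda^2\gamma).
$$

With probability tending to one, the first term of (17) has rank $r$ and smallest nonzero singular value at least $c\lambda^2\gamma$. Its column space is within $o_P(1)$ of that of $B$. The second term is $o_P(\lambda^2\gamma)$. By Wedin (1972), the range of $W$ is within $o_P(1)$ of that of $B$. Hence, with probability tending to one, $K=\lambda W^\top B$ has singular values at least $\lambda\sqrt\gamma/2$.

Every tensor in the range of $B$ has its mode-3 fibers in the range of $U_3$. The unfolding that defines $\hat u$ therefore has leading singular value at least $r_3^{-1/2}-o_P(1)$, and its component orthogonal to $U_3$ is $o_P(1)$. It follows that $\|U_3^\top\hat u\|\to1$ in probability.

For $t\notin I_0$, write $W^\top x_t=K(f_t+\xi_t)$. Given $W$ and the factors, the $\xi_t$ are independent and centered Gaussian, with covariances at most $4\sigma^2/(\lambda^2\gamma)\,I\preceq CI$. We have $N=K\widetilde NK^\top$, where $\widetilde N$ is the corresponding sample second moment of $f_{t-1}+\xi_{t-1}$.

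Mixing makes the ergodic theorem valid along even and odd times. With Chebyshev's inequality, it shows that the eigenvalues of $\widetilde N$ lie in $[c,C]$ with probability tending to one. It also shows that $f_t(f_{t-1}+\xi_{t-1})^\top$ averages to $\Phi+o_P(1)$ on each $J_k$. If $\Gamma_k$ is the average of $f_tz_t^\top$ on $J_k$, then
$$
\Gamma_k\Gamma_{k'}^\top=\Phi\widetilde N^{-1}\Phi^\top+o_P(1).
$$
The signal part of (7) satisfies $\langle G_l^{(k)},A\rangle=\langle\Gamma_ke_l,\operatorname{vec}(A\otimes U_3^\top\hat u)\rangle$. This proves (16).

Finally, $\hat u$ and the $z_t$ are $\mathcal H$-measurable, and the average of $z_tz_t^\top$ on each $J_k$ is at most $3I$. Condition A shows that the noise parts of (7) are conditionally independent Gaussian arrays, with covariances at most $3\sigma^2|J_k|^{-1}I$. $\square$

### Proof of Theorem 3

Divide the arrays (7) by $\lambda$, so that the tolerance in (8) becomes $\epsilon^2$. We work on the events of Lemma 1. By (16), every linear map $\mathcal A$ on $\mathbb R^{r_1\times r_2}$ satisfies
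$$
\sum_l\|\mathcal A(G_l^{(k)})\|^2\ge c\sum_{a,b}\|\mathcal A(e_ae_b^\top)\|^2. \tag{18}
$$

*Step 1: net flows.* Let $S_{ab}=Ue_ae_b^\top V^\top-Ve_be_a^\top U^\top$. Direct expansion gives
$$
\sum_{a,b}S_{ab}S_{ab}^\top=r_2P+r_1Q-PQ-QP=(r_2-1)P+(r_1-1)Q+(P-Q)^2\succeq P.
$$
Let $S$ be the signal part of the matrix in step (ii). It has rank at most $m$, and $SS^\top\succeq cP$ by (18).

The noise part $E$ of that matrix is an $n\times nr$ Gaussian matrix with covariance at most $C\epsilon^2I$, so $\|E\|_{\rm S}=O_P(\epsilon\sqrt n)$. The $(m+1)$-th singular value of $S+E$ is at most $\|E\|_{\rm S}$. Hence $\|(I-\Pi)S\|_{\rm S}\le2\|E\|_{\rm S}$, and
$$
\delta:=\|(I-\Pi)P\|_{\rm S}=O_P(\epsilon\sqrt n)=o_P(1). \tag{19}
$$

From now on, condition also on $Y^{(1)}$ and suppose $\delta\le1/2$. The space $\mathcal U^\circ=\Pi_+\mathcal U$ has dimension $r_1$, and its projection satisfies $\|P^\circ-P\|_{\rm S}\le\delta$. Let $\mathcal V^\circ$ be an $r_2$-dimensional subspace of $\operatorname{range}\Pi_H$ that contains $\Pi_H\mathcal V$. The pair $(\mathcal U^\circ,\mathcal V^\circ)$ is feasible in (8). Put
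$$
\tau=\sum_{j\notin H}q_j,\qquad s=\|\widehat P-P^\circ\|_{\rm S}.
$$

*Step 2: columns outside the core.* For $j\notin H$, we have $\|(I-\Pi)e_j\|^2=1-\Pi_{jj}\ge1/2$. Thus $\|\Lambda_j\|_{\rm S}\le1+\sqrt2$, and
$$
\|\Lambda_jy-y\|\le\sqrt2\,\delta\|y\|,\qquad y\in\mathcal U.
$$
Let $L_0^{(k)}$ have the columns $\Pi_+UG_l^{(k)}v_j$. Then $L^{(k)}=L_0^{(k)}+L_1^{(k)}+L_2^{(k)}$, where the first two terms are conditionally nonrandom and
$$
\|L_0^{(k)}\|_{\rm F}\le C\sqrt\tau,\qquad\|L_1^{(k)}\|_{\rm F}\le C\delta\sqrt\tau.
$$
The matrices $L_2^{(2)}$ and $L_2^{(3)}$ are independent and centered Gaussian, with covariances at most $C\epsilon^2I$. Each has at most $nr$ columns, all in a fixed space of dimension at most $3m$.

Put $\Omega=L^{(2)}L^{(3)\top}$ and $\Omega_0=L_0^{(2)}L_0^{(3)\top}$. Second moments give
$$
\|\Omega-\Omega_0\|_{\rm F}=O_P\big(\delta\tau+\epsilon\sqrt\tau+\epsilon^2\sqrt n\big). \tag{20}
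$$
Apply (16) to $A=U^\top\Pi_+y\,v_j^\top$ and sum over $j\notin H$. This gives $y^\top\Omega_0y\ge c\tau\|P^\circ y\|^2$ for every $y$. Since $P^\circ\Omega_0=\Omega_0$,
$$
\operatorname{tr}\{(P^\circ-\widehat P)\Omega_0\}=\operatorname{tr}\{(I-\widehat P)\Omega_0\}\ge c\tau s^2. \tag{21}
$$

*Step 3: columns in the core.* Because $\Pi_+e_j=e_j$ for $j\in H$, the missing entries still form a diagonal matrix after projection. Thus $\Pi_+Y_l^{(2)}\Pi_H$ is the sum of
$$
M_l=\Pi_+UG_l^{(2)}V^\top\Pi_H\in\mathcal U^\circ\otimes\mathcal V^\circ,
$$
a diagonal matrix, and a noise matrix. The noise lies in a space of bounded dimension, so its norm is $O_P(\epsilon)$.

The first term of (8) is therefore $O_P(\epsilon^2)$ at $(\mathcal U^\circ,\mathcal V^\circ)$. At the estimator it is at least $\widehat D^2/2-O_P(\epsilon^2)$, where
$$
\widehat D^2=\sum_l\operatorname{dist}^2\big(M_l,\ \widehat{\mathcal U}\otimes\widehat{\mathcal V}+\mathrm{Diag}\big).
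$$
Comparing the two values of (8), and using (20) and (21), we obtain
$$
\widehat D^2+\tau s^2\le O_P(\epsilon^2)+s\,O_P\big(\delta\tau+\epsilon\sqrt\tau+\epsilon^2\sqrt n\big). \tag{22}
$$

*Step 4: stability.* We claim that the left side of (22) is at least $c(\nu_*+\tau)s^2$. If $\tau>1/2$, this is immediate, since $\nu_*\le2r_2$.

If $\tau\le1/2$, the singular values of $\Pi_HV$ and $\Pi_+U$ are at least $1/\sqrt2$. By (18) and Theorem 2, applied to $(\mathcal U^\circ,\mathcal V^\circ)$ and the estimator,
$$
\widehat D^2\ge c\{\nu^\circ+(r_2-r_1-1)_+\}s^2,
$$
where $\nu^\circ$ is the leakage of $\mathcal V^\circ$. The projection $Q^\circ$ onto $\mathcal V^\circ$ satisfies $Q^\circ V=\Pi_HV$, so $\|Q-Q^\circ\|_{\rm F}^2=2\tau$. By (1) and the triangle inequality, $\nu\le2\nu^\circ+4\tau$. This proves the claim.

Solving (22) for $s$ gives
$$
s=O_P\big(\delta+\epsilon/\sqrt{\nu_*}+\epsilon^2\sqrt n/\nu_*\big).
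$$
The theorem follows from (19) and $\|\widehat P-P\|_{\rm S}\le s+\delta$. $\square$

### Proof of Theorem 4

We reveal $g_1,\dots,g_T$ to the estimator, which can only help it.

*The term $\epsilon\sqrt n$.* Take $\Psi=I$, and let $V$ have the columns $(e_{2b-1}+e_{2b})/\sqrt2$. Then $\nu=r_2/2$, and $\gamma\ge1/2$ for every $U$.

Let $U$ have the columns $\sqrt{1-\theta^2}\,e_1+\theta y,\ e_2,\dots,e_{r_1}$, with $\theta\le1/2$. Here $y$ ranges over $e^{cn}$ unit vectors that are orthogonal to $e_1,\dots,e_{r_1}$ and at mutual distance at least $1/2$. The resulting projections are $c\theta$-separated. The pairwise Kullback–Leibler divergences are at most $C\theta^2/\epsilon^2$, even if the diagonal is observed. Fano's inequality, with $\theta$ a small multiple of $\min(1,\epsilon\sqrt n)$, proves the bound for this term.

This completes the proof when $r_2\ge r_1+2$. Suppose from now on that $r_2\le r_1+1$.

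*The other two terms.* We perturb case (a) of Theorem 1. For small $\theta\ge0$, let $\mathcal U_\theta$ consist of the vectors supported on $\{1,\dots,r_1+1\}$ that satisfy
$$
(1+\theta)y_1+y_2+\dots+y_{r_1+1}=0.
$$
Its projection satisfies $\|P_\theta-P_0\|_{\rm S}\ge c\theta$. Also $1-p_j\ge1/(r_1+4)$ for all $j$, which gives the required bound on $\gamma$.

Let $z$ be supported on the other $n'=n-r_1-1$ nodes. Let the import loading matrix have the columns $e_1+z,e_2,\dots,e_{r_2}$. In each slice of the signal, the first $r_2$ columns are then free vectors in the export space. Column $j>r_1+1$ equals $z_j$ times the first column, and any remaining columns are zero.

Under the first hypothesis, the export space is $\mathcal U_0$ and the factor is $g_t$. Under the second, for each $j\le r_2$, change entry $j$ of column $j$ so that this column lies in $\mathcal U_\theta$. With orthonormal bases that are continuous in $\theta$, this is a linear change of the factor that tends to the identity as $\theta\to0$. The observed signal in the first $r_1+1$ columns is the same under both hypotheses.

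Under both, give the $z_j$ independent $N(0,\omega^2)$ priors with $\omega^2=8\nu_0/n'$. With probability tending to one, $4\nu_0\le\|z\|^2\le1$. On this event
$$
\nu\ge q_1(1-q_1)=\frac{\|z\|^2}{(1+\|z\|^2)^2}\ge\nu_0.
$$
Normalizing the import loadings multiplies factor coordinates by numbers in $[1,\sqrt2]$. For small $\theta$, both priors therefore give mass $1-o(1)$ to $\Theta(\nu_0)$.

Let $\mu_\theta$ stack the first signal column, restricted to rows $1,\dots,r_1+1$, over all times and categories. Passing from $\mu_0$ to $\mu_\theta$ divides the entries of row 1 by $1+\theta$ and changes nothing else. Hence $a_\theta=\omega\mu_\theta/\sigma$ satisfies
$$
\|a_\theta\|\le\|a_0\|,\qquad\|a_\theta-a_0\|\le\theta\|a_0\|.
$$
By the ergodic theorem, $\|a_0\|^2\le C\nu_0/(n\epsilon^2)$ with probability tending to one.

Condition on the $g_t$ and divide the data by $\sigma$. The two mixtures differ only through $n'$ independent vectors, whose laws are $N(0,\Sigma_0)$ and $N(0,\Sigma_\theta)$ respectively, with $\Sigma_\theta=I+a_\theta a_\theta^\top$.

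Conditioning on $z_j$ bounds the divergence for one vector by $\|a_\theta-a_0\|^2/2$. Since $\Sigma_0,\Sigma_\theta\succeq I$, the symmetrized divergence is also bounded:
$$
\tfrac12\operatorname{tr}\big\{\Sigma_0^{-1}(\Sigma_\theta-\Sigma_0)\Sigma_\theta^{-1}(\Sigma_\theta-\Sigma_0)\big\}\le\tfrac12\|\Sigma_\theta-\Sigma_0\|_{\rm F}^2\le2\theta^2\|a_0\|^4.
$$
With probability tending to one, the total conditional divergence is thus at most
$$
C\theta^2\min\Big\{\frac{\nu_0}{\epsilon^2},\ \frac{\nu_0^2}{n\epsilon^4}\Big\}.
$$
Choose $\theta$ to be a small multiple of $\min\{1,\epsilon/\sqrt{\nu_0}+\epsilon^2\sqrt n/\nu_0\}$. By Pinsker's inequality, the two mixtures are within total variation $1/4+o(1)$. Under one of the priors, every estimator therefore errs by at least $\|P_\theta-P_0\|_{\rm S}/2$ with probability at least $3/8-o(1)$.

Using whichever of the two constructions has the larger separation proves the theorem. $\square$
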